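# The Exact Sensitivity of Interpolating Curves Minimizing $L^\infty$ Acceleration in the Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

A curve of least peak acceleration through $N+1$ points of $\mathbb R^n$, visited at given times, is in general not unique. We determine how stably such a curve can be chosen. For any fixed times and bounded points, we find the modulus of continuity of a canonical minimizer in the $C^1$ norm, and prove that no other choice of minimizer improves on it by more than a constant factor. The Hölder exponent is $2^{1-\lfloor N/2\rfloor}$ for $n=1$ and $2^{-\lfloor (N-1)/2\rfloor}$ for $n\ge2$, with an explicit logarithmic factor when $n\ge2$ and $N\ge4$. Unique, nonsingular solutions are affected too: with 13 equally spaced times, moving two points by less than $10^{-18}$ can move the optimal curve by more than $0.1$. Such behaviour is rare. For equally spaced times and bounded points outside a set of measure $\eta$, a number of digits polynomial in $N$, $n$, $\log(1/\eta)$ and $\log(1/\varepsilon)$ determines the canonical curve to within $\varepsilon$.

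**Key words:** Interpolation, splines, optimal control, singular control, sensitivity, Hölder continuity.

**MSC 2020:** Primary 49K40, 65D05; Secondary 41A15, 65D07, 90C31.

## 1 Introduction

Let times $t_0<\dots<t_N$, $N\ge2$, and points $p_0,\dots,p_N\in\mathbb R^n$ be given. We are concerned with the problem

$$
\text{(P1)}\qquad \min\ \|\ddot z\|_{L^\infty}\quad\text{subject to}\quad z(t_j)=p_j,\quad j=0,\dots,N,
$$

where $z\in W^{2,\infty}(t_0,t_N;\mathbb R^n)$ and vectors are measured by their Euclidean length $|\cdot|$. We write $p=(p_0,\dots,p_N)$ and $|p|=\max_j|p_j|$. Our question is how accurately $p$ must be known in order to determine a solution.

The scalar problem was posed by Favard [4], whose procedure for singling out one solution was explained by de Boor [2]. Chui, Smith and Ward [3] identified that solution as the limit of the $L^q$ minimizers as $q\to\infty$. Karlin [7] showed that there is always a perfect spline solution, and Micchelli [10] obtained a counterpart for $n\ge2$.

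Kaya and Noakes [8] treated (P1) by optimal control. They classified its solutions as singular or nonsingular and derived closed form expressions in the nonsingular case. They also gave an algorithm for four points and reported highly accurate computations with up to six points. Related minimax problems have been studied on manifolds [11], for curvature [9], and under shape constraints [6, 18]. To our knowledge, the modulus of continuity of the solutions of (P1) with respect to the points has not been determined, even for $n=1$. This modulus limits every method that works with measured or rounded data.

We determine it for all $N$ and $n$. For $0<\delta\le1$, put

$$
k=\lfloor N/2\rfloor,\qquad \gamma=2^{1-k},\qquad L(\delta)=\log(e/\delta),
$$

$$
\Omega_N(\delta)=\begin{cases}
\delta^{\gamma}, & n=1,\\[2pt]
\delta^{\gamma}L(\delta)^{1-\gamma}, & n\ge2,\ N\text{ even},\\[2pt]
\bigl(\delta^{\gamma}L(\delta)^{1-\gamma}\bigr)^{1/2}, & n\ge2,\ N\text{ odd}.
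\end{cases}\tag{1}
$$

Let $z_p$ be the solution selected by the vector version of Favard's procedure, which we call the *canonical curve*. In Theorem 1, we prove that changing bounded data by $\delta$ changes $z_p$ by $O(\Omega_N(\delta))$ in the $C^1$ norm. In Theorem 2, we construct, for every small $\delta$, two bounded data sets within $\delta$ of each other such that *every* solution for the first differs in velocity from *every* solution for the second by at least a constant times $\Omega_N(\delta)$. Both theorems hold for arbitrary times, with constants depending only on the times. The canonical curve is therefore, up to a constant, the most stable choice of minimizer, and every two additional points halve its Hölder exponent.

In Theorem 3, we show for equally spaced times that the worst case is exceptional. Outside a set of small measure the dependence is Lipschitz up to logarithms, with a constant that has polynomially many digits. This result is in the spirit of the smoothed analysis of Spielman and Teng [16].

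Some of our ideas have precedents. Successive minimization of a maximum also defines Rice's strict approximation [13] and the tight extensions of Sheffield and Smart [15]. Strict approximation from a subspace of $\ell^\infty_n$ is Lipschitz [5], in contrast with (1). Exponents that halve repeatedly occur in the error bounds of Wang and Pang [19] and Sturm [17], which are connected with facial reduction [1]. Repeated squaring is also the mechanism of Khachiyan's example in semidefinite programming; see [12]. Those error bounds concern one fixed system, with constants depending on it, and each reduction step costs a square root. Our estimate has to be uniform in the data. Its main ingredient, Lemma 3, compares the multipliers of the two problems and shows that a square root is lost only when at least *two* constraints are eliminated.

Section 2 sets up the moment problem and the canonical curve. Section 3 contains the three theorems. Section 4 gives explicit examples.

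## 2 Formulation as a Moment Problem

We write $X\lesssim Y$, or $X=O(Y)$, if $X\le CY$ with $C$ depending only on the times. We write $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$.

Following [8], we call $I_i=[t_{i-1},t_i]$ the $i$th *stage* and $u=\ddot z$ the *control*. Let $h_i=t_i-t_{i-1}$. For $1\le j\le N-1$, let $B_j$ be the piecewise linear hat function that equals $1$ at $t_j$ and $0$ at the other times. Integration by parts gives

$$
\int_{I_j}B_ju=\dot z(t_j)-\frac{p_j-p_{j-1}}{h_j},\qquad
\int_{I_{j+1}}B_ju=\frac{p_{j+1}-p_j}{h_{j+1}}-\dot z(t_j).\tag{2}
$$

A bounded control is therefore the acceleration of an interpolating curve exactly when

$$
\int B_ju=d_j:=\frac{p_{j+1}-p_j}{h_{j+1}}-\frac{p_j-p_{j-1}}{h_j},\qquad j=1,\dots,N-1.\tag{3}
$$

We call the $d_j$ the *moments* of $u$. Comparing two interpolating curves with their chords in each stage shows that

$$
\|z-\tilde z\|_{C^1}\lesssim |p-\tilde p|+\|u-\tilde u\|_{L^1}.\tag{4}
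$$

We also need the problem that remains once the control has been fixed in some stages. Let $U$ be a nonempty union of stages. Call a node $j\in\{1,\dots,N-1\}$ *live* if $t_j\in U$. Every stage of $U$ has at least one live end. Given a vector $d_j$ for each live node, consider

$$
(\mathrm P_U)\qquad \min\ \|u\|_{L^\infty(U)}\quad\text{subject to}\quad\int_UB_ju=d_j\ \text{ for all live } j .
$$

Its optimal value $\alpha=\alpha_U(d)$ is a norm of $d$, and $\alpha\asymp|d|:=\max_j|d_j|$. For the upper bound, assign each live node to an adjacent stage of $U$ and use a control that is affine in each stage.

### 2.1 Multipliers

Given $\lambda_j\in\mathbb R^n$ at the live nodes, put $\lambda=\sum_j\lambda_jB_j$ and $\langle\lambda,d\rangle=\sum_j\langle\lambda_j,d_j\rangle$. By the Hahn–Banach theorem in $L^1(U;\mathbb R^n)$, Problem $(\mathrm P_U)$ has a solution and

$$
\alpha=\max\Bigl\{\langle\lambda,d\rangle:\ \int_U|\lambda|=1\Bigr\}.\tag{5}
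$$

We call a maximizer a *multiplier*. Equality in $\int_U\langle\lambda,u\rangle\le\alpha\int_U|\lambda|$ shows that every solution satisfies

$$
u=\alpha\,\lambda/|\lambda|\quad\text{a.e. in }U\text{ where }\lambda\ne0.\tag{6}
$$

Conversely, suppose that a feasible control of norm $\alpha$ satisfies (6) for some $\lambda\not\equiv0$. Then it is a solution, and $\lambda$ is a multiplier after normalization.

Up to a negative factor, $\lambda$ is the adjoint variable $\lambda_2$ of [8]. In each stage it either vanishes identically, which is the *singular* case, or has at most one zero. If no stage is singular, then the solution is unique by (6).

**Lemma 1** *Let $u,\tilde u$ solve $(\mathrm P_U)$ for $d,\tilde d$, with values $\alpha,\tilde\alpha$ and multipliers $\lambda,\tilde\lambda$. Then*

$$
\langle\lambda,\tilde d-d\rangle\le\tilde\alpha-\alpha\le\langle\tilde\lambda,\tilde d-d\rangle,\tag{7}
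$$

$$
\int_U|\lambda|\,|u-\tilde u|^2\le\tilde\alpha^2-\alpha^2-2\alpha\langle\lambda,\tilde d-d\rangle.\tag{8}
$$

*If $n=1$, then also*

$$
\int_U|\lambda|\,|u-\tilde u|\le\langle\lambda,d-\tilde d\rangle+2|\alpha-\tilde\alpha|.\tag{9}
$$

Proof. Inequality (7) follows from (5). Where $\lambda\ne0$ we have $|u|=\alpha$ and $|\tilde u|\le\tilde\alpha$, so
$$|u-\tilde u|^2\le\tilde\alpha^2-\alpha^2-2\langle u,\tilde u-u\rangle.$$
Multiplying by $|\lambda|$, using (6) and integrating gives (8). If $n=1$, then $\operatorname{sgn}(\lambda)(u-\tilde u)\ge-|\alpha-\tilde\alpha|$ where $\lambda\ne0$. Hence $|u-\tilde u|\le\operatorname{sgn}(\lambda)(u-\tilde u)+2|\alpha-\tilde\alpha|$ there, which gives (9). $\square$

**Lemma 2** *Let $\lambda$ be affine in a stage $I$, with $\max_I|\lambda|\ge\rho>0$. Then there is $t_*\in I$ such that $|\lambda(t)|\gtrsim\rho|t-t_*|$ on $I$. For bounded $w$ and $0<\varepsilon\le1$,*

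$$
\int_I|w|\lesssim\varepsilon\|w\|_{L^\infty}+\min\left\{\Bigl(\frac{L(\varepsilon)}{\rho}\int_I|\lambda||w|^2\Bigr)^{1/2},\ \frac1{\varepsilon\rho}\int_I|\lambda||w|\right\}.\tag{10}
$$

Proof. Let $m=|\lambda(t_*)|$ be the minimum of $|\lambda|$ on $I$. Then $|\lambda(t)|^2\ge m^2+|\dot\lambda|^2(t-t_*)^2$ and $\rho\le m+|\dot\lambda||I|$. This gives the first assertion. For (10), bound $|w|$ by its supremum where $|t-t_*|\le\varepsilon$. On the rest of $I$, use the lower bound on $|\lambda|$, either with the Cauchy–Schwarz inequality or directly. $\square$

### 2.2 The canonical curve

Call a control $u$ on $U$ *canonical* if, for every union of stages $V\subset U$, the restriction of $u$ to $V$ solves $(\mathrm P_V)$ for its own moments. Restrictions and scalar multiples of canonical controls are canonical. The following procedure is Favard's [4, 2], written for vector data.

**Algorithm 1**

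*Step 0* Start with $U$ and $d$.

*Step 1* Find the value $\alpha$ and a multiplier $\lambda$ of $(\mathrm P_U)$.

*Step 2* Set $u=\alpha\lambda/|\lambda|$ in the stages of $U$ where $\lambda\not\equiv0$.

*Step 3* Remove these stages from $U$ and subtract their contributions from the moments. Stop if no stage is left. Otherwise go to Step 1.

Each round removes at least one live node, so there are at most $N-1$ rounds.

**Proposition 1** *For each $U$ and $d$ there is exactly one canonical control with moments $d$. Algorithm 1 produces it, whichever multipliers are chosen.*

Proof. By (6), the values fixed in a round agree with every solution of that round's problem. Hence the final control has the required moments, and the values $\alpha$ do not increase from round to round.

Given $V$, take the first round that fixes a stage of $V$, with its $\alpha$ and $\lambda$. On $V$ we have $|u|\le\alpha$, $\lambda\not\equiv0$ and (6). So $u$ solves $(\mathrm P_V)$, and $u$ is canonical.

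Any canonical control with moments $d$ agrees with $u$ on the stages fixed in the first round, by (6). Induction over the rounds gives uniqueness. $\square$

The canonical curve $z_p$ is the interpolating curve whose control is canonical on $[t_0,t_N]$. It solves (P1).

## 3 Results

Put $\omega(\delta)=\sqrt\delta$ if $n=1$, and $\omega(\delta)=\sqrt{\delta L(\delta)}$ if $n\ge2$. Since $L(\omega(\delta))\asymp L(\delta)$, definition (1) gives

$$
\Omega_2(\delta)=\delta,\qquad\Omega_4=\omega,\qquad \Omega_N\lesssim\Omega_{N+1},\qquad\Omega_N\circ\omega\asymp\Omega_{N+2}.\tag{11}
$$

In Lemmas 3 and 4 we compare two instances of $(\mathrm P_U)$ such that

$$
|d|,\,|\tilde d|\le1,\qquad|d-\tilde d|\le\delta\le1.\tag{12}
$$

In their proofs we may assume that $\alpha=1$, that $|d|,|\tilde d|\lesssim1$, and that $\delta$ is small. Indeed, if $\alpha\le C_0\delta$ for a large constant $C_0$, then both controls are uniformly $O(\delta)$. Otherwise we divide by $\alpha$, which replaces $\delta$ by $\delta/\alpha$. The bounds scale back correctly because $\alpha\lesssim1$ implies $\alpha\,\omega(\delta/\alpha)\lesssim\omega(\delta)$ and $\alpha\sqrt{\delta/\alpha}\lesssim\sqrt\delta$.

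For a live node $j$, let $U_j$ be the union of the stages of $U$ adjacent to $t_j$.

**Lemma 3** *Assume (12), and let $u,\tilde u$ be any solutions for $d,\tilde d$. Then one of the following holds.*

(a) *There is a live node $j$ with $\|u-\tilde u\|_{L^1(U_j)}\lesssim\delta$.*

(b) *There are live nodes $j\ne j'$ with $\|u-\tilde u\|_{L^1(U_j\cup U_{j'})}\lesssim\omega(\delta)$.*

Proof. Take multipliers $\lambda,\tilde\lambda$ and put $a_i=\max(|\lambda_i|,|\tilde\lambda_i|)$. By Lemma 2, $a_i\lesssim1$. Let $a_j$ be the largest of these numbers. Let $\rho=a_{j'}$ be the largest of the others, with $\rho=0$ if there are no others. We first arrange that

$$
|\langle\lambda,\tilde d-d\rangle|+|\langle\tilde\lambda,\tilde d-d\rangle|\lesssim\rho\delta.\tag{13}
$$

This already holds if $\rho$ exceeds a small constant. Otherwise $1=\langle\lambda,d\rangle\lesssim|d_j|+\rho$ shows that $|d_j|\gtrsim1$. There are then a rotation $R$ and a number $\sigma>0$ with
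$$\sigma R\tilde d_j=d_j,\qquad\|\sigma R-\mathrm{Id}\|\lesssim\delta,$$
where $R=\mathrm{Id}$ if $n=1$. The control $\sigma R\tilde u$ is a solution for the moments $\sigma R\tilde d$, with multiplier $R\tilde\lambda$. Passing to this problem changes $\tilde u$ and $\tilde d$ uniformly by $O(\delta)$ and leaves every $a_i$ unchanged. The terms with index $j$ in (13) now vanish, so (13) holds.

By (7) and (13), $|\alpha-\tilde\alpha|\lesssim\rho\delta$. Applying (8), and then applying it with the two problems exchanged, we obtain

$$
\int_U(|\lambda|+|\tilde\lambda|)\,|u-\tilde u|^2\lesssim\rho\delta .
$$

If $n=1$, then (9) gives the same bound with $|u-\tilde u|$ in place of its square.

If $\rho=0$, then $u=\tilde u$ on $U_j$. Undoing the modification of $\tilde u$ gives (a). If $\rho>0$, then in each stage of $U_j\cup U_{j'}$ at least one of $|\lambda|,|\tilde\lambda|$ has maximum at least $\rho$. Now (10) gives (b), with $\varepsilon=\sqrt\delta$ if $n=1$ and $\varepsilon=\delta$ if $n\ge2$. $\square$

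### 3.1 Problems With One or Two Live Nodes

These problems include interpolation with three and four points. They need a sharper argument than Lemma 3.

**Lemma 4** *Assume (12), and let $u,\tilde u$ be the canonical controls. If there is one live node, or if there are two and $n=1$, then $\|u-\tilde u\|_{L^1}\lesssim\delta$. If there are two and $n\ge2$, then $\|u-\tilde u\|_{L^1}\lesssim\sqrt\delta$.*

Proof. With one live node, (6) shows that $u$ is the constant $d_j/\int_UB_j$. With two live nodes that are not joined by a stage of $U$, the problem splits into two such problems.

Suppose then that the live nodes $j,j+1$ are the ends of a stage $I\subset U$. Any other stage of $U$ is $I_1$ or $I_N$ and is adjacent to $I$. Call it an *outer* stage. By the one-node case, a canonical control is constant there.

*The case $n=1$.* Let $\alpha=1$. If $\lambda_j\lambda_{j+1}<0$, then $u=\pm1$ with a single switch, which lies in $I$. Otherwise $u$ has the same value $\pm1$ throughout $U$, except possibly in one outer stage, where it is a constant in $[-1,1]$. By Proposition 1, all these controls are canonical. They form finitely many compact one-parameter families, parametrized by the switching time or by the exceptional constant.

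Within a family, $u-\tilde u$ has one sign. It is either supported in $I$, where $B_j+B_{j+1}=1$, or is a constant supported in one outer stage. Hence
$$\|u-\tilde u\|_{L^1}\lesssim|d_j+d_{j+1}-\tilde d_j-\tilde d_{j+1}|.$$
By homogeneity, the map $d\mapsto u$ is Lipschitz on each of finitely many closed sectors covering $\mathbb R^2$. It is therefore Lipschitz on $\mathbb R^2$.

*The case $n\ge2$.* It suffices to estimate $u-\tilde u$ on $I$, since the one-node case then applies to the outer stages. Dividing $\tilde u$ by $\tilde\alpha=1+O(\delta)$, we may assume that $\alpha=\tilde\alpha=1$. Inequality (8) is then homogeneous in $\lambda$, so we may normalize the multipliers by $\int_I|\lambda|=\int_I|\tilde\lambda|=1$. Adding the two versions of (8) gives

$$
Q:=\int_I(|\lambda|+|\tilde\lambda|)\,|u-\tilde u|^2\le2\langle\lambda-\tilde\lambda,d-\tilde d\rangle\lesssim\delta\max_I|\lambda-\tilde\lambda|.\tag{14}
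$$

Let $m$ be the minimum of $|\lambda|+|\tilde\lambda|$ on $I$, attained at $t_*$. If $m$ exceeds a small constant, then $\int_I|u-\tilde u|^2\lesssim\delta$ and we are done. Otherwise write, on $I$,

$$
\lambda=(t-t_*)\xi+O(m),\qquad\tilde\lambda=(t-t_*)\tilde\xi+O(m).
$$

By the normalization, both $|\xi|$ and $|\tilde\xi|$ equal $\bigl(\int_I|t-t_*|\bigr)^{-1}+O(m)$. Where $|t-t_*|\ge|I|/4$, we have $|\lambda|\gtrsim1$ and, by (6),
$$u-\tilde u=\pm\bigl(\xi/|\xi|-\tilde\xi/|\tilde\xi|\bigr)+O(m).$$
It follows that $|\xi-\tilde\xi|\lesssim m+\sqrt Q$. Then (14) gives $Q\lesssim\delta(m+\sqrt Q)$, and hence $Q\lesssim\delta(m+\delta)$.

Finally, $|\lambda|+|\tilde\lambda|\gtrsim m+|t-t_*|$. Applying the Cauchy–Schwarz inequality where $|t-t_*|>\delta$, we get

$$
\int_I|u-\tilde u|\lesssim\delta+\bigl(\delta\,(m+\delta)\,L(m+\delta)\bigr)^{1/2}\lesssim\sqrt\delta.\qquad\square
$$

### 3.2 Interpolation With Any Number of Points

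#### 3.2.1 Stability of the canonical curve

**Theorem 1** *For any times $t_0<\dots<t_N$ there is a constant $C$, independent of $n$, such that*

$$
\|z_p-z_{\tilde p}\|_{C^1}+\|\ddot z_p-\ddot z_{\tilde p}\|_{L^1}\le C\,\Omega_N(\delta)
$$

*whenever $|p|,|\tilde p|\le1$ and $|p-\tilde p|\le\delta\le1$.*

Proof. We claim that if $U$ has $K$ live nodes and (12) holds, then the canonical controls satisfy
$$\|u-\tilde u\|_{L^1(U)}\lesssim\Omega_{K+1}(\delta).$$
For $K\le2$ this is Lemma 4. Let $K\ge3$ and proceed by induction.

Apply Lemma 3, and remove from $U$ the stages on which it gives an estimate. By (11), their contribution is within the claimed bound. On the remaining stages, if there are any, both controls are canonical and have moments of size $O(1)$.

In case (a), at most $K-1$ nodes remain live and the new moments differ by $O(\delta)$. In case (b), at most $K-2$ remain live and the new moments differ by $O(\omega(\delta))$. After dividing the controls by a constant, the induction hypothesis bounds the remaining contribution by $O(\Omega_K(\delta))$ or $O(\Omega_{K-1}(\omega(\delta)))$, respectively. Both are $O(\Omega_{K+1}(\delta))$ by (11).

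This proves the claim. The theorem follows from the case $K=N-1$, together with (3) and (4). $\square$

#### 3.2.2 Lower bounds for every choice of solution

Say that a control $v$ on $[t_0,t_l]$, $l\ge2$, is *rigid from the left* if it is a constant unit vector in each stage and takes the same value in $I_1$ and $I_2$. Rigidity from the right is defined symmetrically. The next fact iterates the observation behind [8, Lemma 3].

**Fact 1** *Let $v$ be rigid from the left on $[t_0,t_l]$. If $|u|\le1$ and $u$ has the same moments as $v$ at the nodes $1,\dots,l-1$, then $u=v$ on $[t_0,t_l]$.*

Proof. An average of vectors in the unit ball equals a unit vector only if almost all of them equal it. The first moment therefore forces $u=v$ on $I_1\cup I_2$. The second then forces $u=v$ on $I_3$, and so on. $\square$

The next two lemmas show that a very small change in the first moment can destroy this rigidity. Put $\psi(y)=y^2$ if $n=1$ and $\psi(y)=y^2/L(y)$ if $n\ge2$, with $\psi(0)=0$. Then $\psi(\omega(\delta))\asymp\delta$.

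**Lemma 5** *For every sufficiently small $\xi\in\mathbb R^n$ there are a unit vector $e$ and a function $w:[0,1]\to\mathbb R^n$ with $|w|\le1$ such that*

$$
\int_0^1s\,(w-e)\,ds=\xi,\qquad\Bigl|\int_0^1(1-s)(w-e)\,ds\Bigr|\lesssim\psi(|\xi|).
$$

Proof. The case $\xi=0$ is trivial. By orthogonal invariance, it suffices to give the first integral any prescribed small length.

If $n=1$, take $e=1$ and let $w$ equal $1$ on $[0,1-r)$ and $-1$ on $[1-r,1]$. The two integrals are $-(2r-r^2)$ and $-r^2$.

If $n\ge2$, work in a plane. Take $e=(1,0)$ and $w=(\sqrt{1-\varphi^2},\varphi)$, where

$$
\varphi(s)=\begin{cases}-\frac83\bigl(\frac12-r\bigr)r,&0\le s<\frac12,\\[2pt] r/(1-s),&\frac12\le s\le1-r,\\[2pt] 0,&1-r<s\le1.\end{cases}
$$

Then $\int(1-s)\varphi=0$, so the second integral has length at most $\int(1-s)\varphi^2\lesssim r^2L(r)$. Also $\int s\varphi=r\log(1/r)+O(r)$ and $\int\varphi^2=O(r)$. Thus the length $y$ of the first integral satisfies $y\asymp rL(r)$. It is continuous in $r$, so it takes every small positive value. Finally, $r^2L(r)\asymp\psi(y)$. $\square$

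Recall that $k=\lfloor N/2\rfloor$. By (11), $\Omega_{2k}$ is comparable to the $(k-1)$-fold iterate of $\omega$.

**Lemma 6** *Let $2\le k\le l<N$, let $\delta$ be small, and let $|\xi|\lesssim\Omega_{2k}(\delta)$. There are controls $v,v^*$ on $[t_0,t_l]$, with $v$ rigid from the left and $|v^*|\le1$, such that*

$$
\int_{t_0}^{t_l}B_j\,(v^*-v)=\begin{cases}O(\delta),&j=1,\\0,&1<j<l,\\ \xi,&j=l.\end{cases}
$$

Proof. Put $\xi_l=\xi$. For $i=l,l-1,\dots,2$, rescale Lemma 5 to $I_i$. This gives a constant unit vector $v$ and a control $v^*$ on $I_i$ such that $\int_{I_i}B_i(v^*-v)=\xi_i$, and such that
$$\xi_{i-1}:=-\int_{I_i}B_{i-1}(v^*-v)$$
has length $O(\psi(|\xi_i|))$. On $I_1$, give both controls the value that $v$ has on $I_2$. The moments with $1<j<l$ cancel. Since $\psi$ has been applied at least $k-1$ times, $|\xi_1|\lesssim\delta$. $\square$

**Theorem 2** *For any times $t_0<\dots<t_N$ there are $c,\delta_0>0$ with the following property. For every $n$ and $0<\delta\le\delta_0$, there are data with $|p|,|\tilde p|\le1$ and $|p-\tilde p|\le\delta$ such that*

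$$
\|\dot z-\dot{\tilde z}\|_{L^\infty}\ge c\,\Omega_N(\delta)
$$

*for every solution $z$ of (P1) for $p$ and every solution $\tilde z$ of (P1) for $\tilde p$.*

Proof. If $N=2$, or if $N=3$ and $n=1$, then $\Omega_N(\delta)=\delta$. Take $p=0$, and sample $\tilde p$ from a uniform straight-line motion with speed comparable to $\delta$.

In the other cases we construct controls $u,\tilde u$, bounded by $1$, whose moments $d,\tilde d$ differ only at the nodes $1$ and $N-1$, and there by $O(\delta)$. By (3), these moments come from data of size $O(1)$ that differ only in $p_0$ and $p_N$, again by $O(\delta)$. A final division of the data by a constant gives the stated normalization.

Below, $u'$ and $\tilde u'$ denote the controls of arbitrary solutions $z$ and $\tilde z$. They are bounded by $1$, because $u$ and $\tilde u$ are feasible.

(i) *$N\ge4$, with $n=1$ or $N$ even.* Take $|\xi|=\Omega_{2k}(\delta)=\Omega_N(\delta)$. Lemma 6 gives $v,v^*$ on $[t_0,t_k]$. Its mirror image, with the same $\xi$, gives $w,w^*$ on $[t_k,t_N]$, with $w$ rigid from the right. Concatenate them as
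$$u=(v,w^*),\qquad\tilde u=(v^*,w).$$
The moments of $u$ and $\tilde u$ differ as required.

By Fact 1, $u'=v$ on $[t_0,t_k]$ and $\tilde u'=w$ on $[t_k,t_N]$. The constraint on $\tilde u'$ at node $k$ then gives $\int_{I_k}B_k(\tilde u'-u')=\xi$. By (2), $\dot{\tilde z}(t_k)-\dot z(t_k)=\xi$.

In the remaining cases $n\ge2$ and $N=2k+1$. Identify a plane in $\mathbb R^n$ with $\mathbb C$, and put $Y=\Omega_N(\delta)$, so that $Y^2=\Omega_{2k}(\delta)$.

(ii) *$N=3$.* With $a=1+h_2/h_3$ and $b=h_2/h_1$, take the stagewise constant controls
$$u=(1,\,1,\,e^{\mathrm iaY}),\qquad\tilde u=(e^{-\mathrm ibY},\,e^{\mathrm iY},\,e^{\mathrm iY}).$$
Their moments agree to first order in $Y$, so they differ by $O(Y^2)=O(\delta)$. By Fact 1, $u'=u$ and $\tilde u'=\tilde u$. On $I_2$ these controls differ by a constant vector of length comparable to $Y$, which gives the bound.

(iii) *$N\ge5$.* Parametrize the middle stage $I=I_{k+1}$ by $s\in[0,1]$. Fix a bounded real function $\varphi$ with

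$$
\int_0^1s\varphi=0,\qquad\int_0^1(1-s)\varphi=\frac12,\qquad\int_0^1s\varphi^2\le\frac1{200}.
$$

To obtain one, let $\varphi_0(s)=\mathbf 1_{[r,1]}(s)/(s\log(1/r))$ and $\beta=\int s\varphi_0$. Then $\varphi=(\varphi_0-2\beta)/(2-4\beta)$ has these properties when $r$ is small enough. Define

$$
g(s)=e^{\mathrm iY\varphi(s)},\qquad\tilde g(s)=e^{\mathrm iY(1-\varphi(1-s))}.
$$

By the first two conditions on $\varphi$, the vectors
$$\xi=\int_IB_k(\tilde g-g),\qquad\xi'=\int_IB_{k+1}(g-\tilde g)$$
are $O(Y^2)$. Apply Lemma 6 with $\xi$ on $[t_0,t_k]$, and its mirror image with $\xi'$ on $[t_{k+1},t_N]$. The moments of
$$u=(v^*,g,w),\qquad\tilde u=(v,\tilde g,w^*)$$
then differ as required.

By Fact 1, $u'=w$ on $[t_{k+1},t_N]$. The constraint at node $k+1$ therefore gives $\int_0^1su'=\int_0^1sg$ in the middle stage. Since $|u'|\le1$,

$$
\int_0^1s\,|u'-1|^2\le2\int_0^1s\,\bigl(1-\langle u',1\rangle\bigr)=2\int_0^1s\,(1-\cos Y\varphi)\le\frac{Y^2}{200}.
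$$

Symmetrically, $\int_0^1(1-s)|\tilde u'-e^{\mathrm iY}|^2\le Y^2/200$. Both weights are at least $1/4$ on $[1/4,3/4]$. The Cauchy–Schwarz inequality now gives, for small $Y$,

$$
\Bigl|\int_{1/4}^{3/4}(\tilde u'-u')\,ds\Bigr|\ge\frac12|e^{\mathrm iY}-1|-\frac Y5\ge\frac Y4.
$$

Hence $\|\dot z-\dot{\tilde z}\|_{L^\infty}\ge h_{k+1}Y/8$. $\square$

**Remark 1** By Theorems 1 and 2, a solution of (P1) can be chosen as a Lipschitz function of the points, with values in $C^1$, if and only if $N=2$, or $N=3$ and $n=1$. For the four-point problem of [8] with $n\ge2$, the best modulus is $\sqrt\delta$.

### 3.3 Typical Data

In this section $t_j=j$, and all constants are absolute. The constants in (4), in Lemma 2 and in $\alpha\asymp|d|$ are then absolute as well. We write $|\cdot|_2$ for the Euclidean norm of a vector of moments.

The following lemma is an instance of the standard method of sliding paraboloids; see, for example, [14].

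**Lemma 7** *Let $F$ be convex on $\mathbb R^M$ with $0\le F(x)\le\kappa^2\Lambda|x|_2^2$, where $\Lambda>0$ and $0<\kappa<1$. In any ball centred at $0$, all points $x$ except a fraction at most $M\kappa$ have the following property: $F$ is differentiable at $x$, and*

$$
F(x')\le F(x)+\langle\nabla F(x),x'-x\rangle+\Lambda|x'-x|_2^2\quad\text{for all }x'.\tag{15}
$$

Proof. Let the ball have radius $R$. For $|y|_2\le(1-\kappa)R$, let $x$ maximize $F(x)-\Lambda|x-y|_2^2$. Comparison with the value at $y$ gives $|x-y|_2\le\kappa|x|_2$, so $|x|_2\le R$. A paraboloid touches the convex function $F$ from above at $x$. Hence $F$ is differentiable there, (15) holds, and $y=x-\nabla F(x)/(2\Lambda)$.

Take two such points $x_1,x_2$, with gradients $\zeta_1,\zeta_2$. Compare the supporting plane at $x_1$ with the upper bound (15) at $x_2$, evaluating both at $x_2+(\zeta_1-\zeta_2)/(2\Lambda)$. This gives
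$$F(x_2)\ge F(x_1)+\langle\zeta_1,x_2-x_1\rangle+|\zeta_1-\zeta_2|_2^2/(4\Lambda).$$
Adding the symmetric inequality yields $\langle\zeta_1-\zeta_2,x_1-x_2\rangle\ge|\zeta_1-\zeta_2|_2^2/(2\Lambda)$. Therefore $x\mapsto y$ is $1$-Lipschitz.

This map sends the compact set of all the maximizers onto the ball of radius $(1-\kappa)R$. That set thus occupies a fraction at least $(1-\kappa)^M\ge1-M\kappa$ of the original ball. $\square$

**Theorem 3** *Let $t_j=j$ and $0<\eta\le1/2$. There is a set $E\subset\mathbb R^{n(N+1)}$ of Lebesgue measure at most $\eta$ such that, for every $p\notin E$ with $|p|\le1$ and every $\tilde p$ with $|p-\tilde p|\le\delta\le1$,*

$$
\|z_p-z_{\tilde p}\|_{C^1}\le2^{P}\,\delta\,L(\delta)^{N/2},\qquad P=CN^2\bigl(nN\log(nN)+\log(1/\eta)\bigr),
$$

*where $C$ is an absolute constant.*

Proof. Put $D=n(N-1)$, and let $a>0$ be a small number to be chosen. If $|p|\le1$, then $|d|\le4$. Also $\alpha\le8$, as one sees from a curve that stops at every point.

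In Algorithm 1 we use only multipliers whose nonzero values $\lambda_j$ occur on one string of consecutive nodes joined by stages of $U$. Such multipliers exist. Indeed, keeping one maximal string of any multiplier, and setting its other values to zero, preserves (6).

Let $S_r$ be the string used in round $r$. These strings are disjoint. Call the sequence $(S_1,S_2,\dots)$ the *type* of the run. There are at most $N^N$ types. The type determines the set $U^r$ of stages remaining at the start of round $r$. Let $d^r$ denote the moments at that point.

We exclude two sets of moments $d$.

(i) *Small multipliers.* For a given type, the control is determined by the following parameters:

- the values $\alpha_r\in[0,8]$;
- the unit vectors $e_j=\lambda_j/|\lambda_j|$ for $j\in S_r$;
- the ratios $\theta_j=|\lambda_{j+1}|/(|\lambda_j|+|\lambda_{j+1}|)$ for $j,j+1\in S_r$.

Round $r$ contributes $n|S_r|$ degrees of freedom, so there are at most $D$ in all.

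In a stage fixed in round $r$, the control is either $\alpha_re_j$, or $\alpha_r$ times the direction of
$$(1-s)(1-\theta_j)e_j+s\theta_je_{j+1},\qquad0\le s\le1.$$
This affine function has maximum length at least $1/2$. By the first assertion of Lemma 2, changing every parameter by at most $a$ changes the control at $s$ by $O(\min(1,a/|s-s_*|))$. Each $d_j$ therefore changes by $O(aL(a))$.

For a given type and index $j$, the parameters with $\theta_j\notin[a,1-a]$ are covered by $C^Da^{1-D}$ sets in which every parameter varies by at most $a$. Hence the $d$ that admit a run with such a ratio lie in a set of measure at most

$$
N^{N+1}C^D\,a\,L(a)^D\le(nN)^{CnN}\sqrt a .
$$

Here we used $L(a)\le2D(e/a)^{1/(2D)}$. We exclude this set. Since $\int|\lambda|=1$ implies $\max_j|\lambda_j|\ge1/N$, every remaining run satisfies

$$
|\lambda_j|\ge a^N/N\quad\text{for all }j\in S_r\text{, in every round }r.\tag{16}
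$$

(ii) *Failure of (15).* Fix a type and a round $r$. Apply Lemma 7 to $F=\alpha_{U^r}^2$, with $\Lambda=1/a$ and $\kappa=C\sqrt a$. The vector $d^r$ lies in the ball of radius $8\sqrt N$. In that ball, the set $Z$ where (15) fails has measure at most $CD\sqrt a\,(16\sqrt N)^D$.

Among runs of this type, the control fixed before round $r$ depends only on the $d_j$ with $j\in S_1\cup\dots\cup S_{r-1}$. To see this, take two runs for which these $d_j$ agree, and suppose that their controls agree before some round $q<r$. Their current moments then agree on $S_q$, which carries both multipliers. By (7) and (8), round $q$ fixes the same control in both runs.

None of these nodes is live in round $r$. Consequently, once the coordinates of $d$ at the nodes that are no longer live are fixed, $d^r$ is a fixed translate of the other coordinates. By Fubini's theorem, the $d$ of this type with $d^r\in Z$ form a set of measure at most $8^D$ times that of $Z$. This set is measurable: $d^r$ is continuous in $d$ by Theorem 1, and the $d$ admitting a given type form a $\sigma$-compact set.

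We exclude these sets for all types and rounds. Their total measure is again at most $(nN)^{CnN}\sqrt a$.

The linear map $p\mapsto(p_0,p_1,d)$ preserves volume. The excluded data $p$ therefore have measure at most $\eta$ for some choice of $a$ with
$$\log(1/a)\le C\bigl(nN\log(nN)+\log(1/\eta)\bigr).$$

Now take $p$ not excluded, and follow a run for $p$. Let $u,\tilde u$ be the canonical controls for $p,\tilde p$. Let $\delta_r$ be $4\delta$ plus the $L^1$ distance between them over the stages fixed before round $r$. Their moments on $U^r$ differ by at most $\delta_r$.

Because $\tilde u$ is canonical, it solves its own problem on $U^r$. By (8), $2\alpha_r\lambda$ is a subgradient of $F$ at $d^r$, so it equals $\nabla F(d^r)$. Combining (8) and (15), we get
$$\int_{U^r}|\lambda|\,|u-\tilde u|^2\le N\delta_r^2/a.$$
Apply (10), with $\varepsilon=\delta$ and the lower bound (16), to each stage fixed in round $r$. This gives
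$$\delta_{r+1}\le CN^2a^{-N}L(\delta)^{1/2}\,\delta_r.$$
There are fewer than $N$ rounds, so (4) completes the proof. $\square$

**Remark 2** Take any data with $|p|\le1/2$, and add independent noise, uniform on $[-\sigma,\sigma]$, to each coordinate, where $\sigma\le1/(2\sqrt n)$. Apply Theorem 3 with $\eta(2\sigma)^{n(N+1)}$ in place of $\eta$. With probability at least $1-\eta$, the canonical curve of the perturbed data is then determined to within $\varepsilon$ by a number of digits polynomial in $N$, $n$ and $\log(1/(\sigma\eta\varepsilon))$.

## 4 Examples

Both examples have $t_j=j$ and scalar data. They apply in every $\mathbb R^n$ when the data are placed on a line.

**Example 1** (Unique, nonsingular solutions.) Let $N=2k\ge4$ and $\epsilon_j=(-1)^{j-1}$. Define $x_2,\dots,x_{N-1}\in(0,1)$ by $x_k=1/2$ and

$$
(1-x_j)^2+x_{j+1}^2=1.\tag{17}
$$

Let $u=1$ in $I_1$ and $I_N$. In $I_i$, $2\le i\le N-1$, let $u$ switch from $\epsilon_{i-1}$ to $\epsilon_i$ at the time $i-x_i$.

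Then $u=\operatorname{sgn}\lambda$, where $\lambda_j$ has sign $\epsilon_j$ and $|\lambda_i/\lambda_{i-1}|=x_i/(1-x_i)$. So $u$ is the unique solution for its moments, and it is nonsingular. Direct integration gives

$$
\int_{I_i}B_{i-1}u=\epsilon_{i-1}\bigl(\tfrac12-x_i^2\bigr),\qquad\int_{I_i}B_iu=\epsilon_i\bigl(\tfrac12-(1-x_i)^2\bigr).\tag{18}
$$

By (3), (17) and (18), $u$ is the acceleration of the optimal curve $z$ for

$$
p_0=1-x_2^2,\qquad p_1=\dots=p_{N-1}=0,\qquad p_N=1-(1-x_{N-1})^2.
$$

From (17) we get $x_j\le x_{j+1}^2$ and $1-x_{j+1}\le(1-x_j)^2$, as well as the symmetry $1-x_{k+j}=x_{k-j}$. Hence

$$
0<1-p_N<1-p_0\le2^{-2^{k-1}}.
$$

If $p_0$ and $p_N$ are exchanged, the unique solution becomes $\tilde z(t)=z(N-t)$. Since $x_k=1/2$ and $x_{k+1}=\sqrt3/2$,

$$
z\bigl(k-\tfrac12\bigr)=0,\qquad\bigl|\tilde z\bigl(k-\tfrac12\bigr)\bigr|=\frac18-\frac{(1-x_{k+1})^2}{2}=\frac{\sqrt3}2-\frac34\approx0.116 .
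$$

The two curves thus differ in position by more than $0.1$ for every even $N\ge4$. The distance between their data is less than $1-p_0$, which (17) gives as follows.

| Number of points | 7 | 9 | 11 | 13 | 15 |
|---|---|---|---|---|---|
| $1-p_0$ | $1.8\times10^{-2}$ | $8.1\times10^{-5}$ | $1.7\times10^{-9}$ | $6.8\times10^{-19}$ | $1.2\times10^{-37}$ |

With 13 points, both data sets round to $(1,0,\dots,0,1)$ in double precision. Any method that receives the rounded data errs in position by more than $0.05$ for at least one of them. In general, the number of digits needed to guarantee this modest accuracy grows exponentially with $N$.

**Example 2** (Exact data and a nearly optimal value.) Let $p_0=1$ and $p_1=\dots=p_N=0$. The stagewise constant control $(1,1,-1,1,-1,\dots)$ is feasible. By Fact 1 it is the unique solution, and $\alpha=1$. The optimal curve oscillates with amplitude $1/8$ on all of $[1,N]$.

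Fix $2\le l\le N-1$, and solve (17) backwards from $x_{l+1}^2=1/2$. Use the resulting switching control on $[0,l]$ and the zero control afterwards. By (18), its moments are $(1-x_2^2,0,\dots,0)$, where $x_2^2\le2^{-2^{l-1}}$.

Dividing by $1-x_2^2$ gives a curve through the original points that is identically zero on $[l,N]$. Its peak acceleration is at most $1+2^{1-2^{l-1}}$. A doubly exponentially small error in the objective therefore does not ensure that a feasible curve is close to the solution.

## 5 Discussion and Conclusion

We have found, up to constants depending on the times, the best modulus of continuity with which a curve of least $L^\infty$ acceleration can depend on its interpolation points. The vector version of Favard's solution attains it in every dimension and for every number of points. For fixed times and high accuracy, each further digit of the velocity requires, in the worst case, $2^{\lfloor N/2\rfloor-1}$ digits of the data when $n=1$, and $2^{\lfloor(N-1)/2\rfloor}$ digits when $n\ge2$.

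This sensitivity belongs to Problem (P1) itself, so closed form expressions cannot remove it. It concerns the exact minimizers: the optimal value is a Lipschitz function of the points, and our lower bounds do not rule out stable curves that are only nearly optimal. Theorem 3 shows that, for equally spaced times, data requiring exponentially many digits are rare.

Our results measure the precision required of the data, and they give no bounds on running time for exact rational input. It remains to determine that complexity, and to find the exact modulus when a derivative of order higher than two is minimized.
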